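# A Tight Size–Accuracy Trade-off for Minimum Cost Multicast with Network Coding in Large Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum-cost coding subgraph for $k$ destinations in a directed network with $m$ links is usually found from a multicommodity flow with one virtual session per destination. Merging the destinations in groups of $\alpha$ reduces this formulation to $O(km/\alpha)$ constraints and loses at most a factor $\alpha$ for linear costs. We prove that this trade-off is optimal in the worst case. For every $1\le\alpha\le k$ and $m\ge Ck^{64}$, there is an acyclic network on which every cost-independent formulation accurate to a factor $\alpha$ needs $\Omega(km/\alpha)$ constraints. The constraints may be linear inequalities or arbitrary convex constraints of bounded arity. Up to a factor $O(\log^2k)$, the same bound holds as soon as $m\ge C\alpha^3k^2$. For exact linear formulations with $k=o(\sqrt m)$, the worst-case size is $(2-o(1))km$, which the flow formulation attains.

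## I. INTRODUCTION

Optimal routing is commonly posed as a multicommodity flow problem. In node-based algorithms such as Gallager's [1], a node keeps one variable for each commodity and each outgoing link. The state of the network is therefore proportional to the number of commodities times the number of links.

Network coding [2] brings multicast into this framework. Lun et al. [3] describe the feasible coding subgraphs by one flow per destination. Xi and Yeh [4] treat these flows as virtual sessions and develop node-based routing and congestion control algorithms for them. With $k$ destinations and $m$ links, the description takes $2km$ inequalities, although only one data stream is sent. The same system is Wong's relaxation of the directed Steiner tree problem [5].

Aggregating commodities is a standard way to trade accuracy for size (see [6]). If $\alpha$ destinations share one virtual session, the size falls by a factor $\alpha$, and a factor of at most $\alpha$ is lost in cost. We ask whether other commodities, auxiliary networks, or convex constraints such as the smoothing norms in [4] can give a better exchange.

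Lower bounds on formulation size go back to Yannakakis [7], and were extended to approximations in [8]. The closest result known to us concerns the spanning tree polytope on $n$ nodes. There the trivial bound $\Omega(n^2)$ stood for a long time [9], until Pokutta and Pelleriti [10] proved $\Omega(n^3/\log^7n)$. This implies a bound $\Omega(km/\log^7k)$ for exact linear formulations of broadcast in a complete network. Larger formulations, aimed at the integral Steiner optimum, are studied in [11]. We know of no published bound that determines the dependence on $\alpha$ below the size of the flow formulation.

In this work we determine that dependence. Among cost-independent formulations of bounded arity, the worst-case size needed for accuracy $\alpha$ is $\Theta(km/\alpha)$ for all $1\le\alpha\le k$, provided that $m\ge Ck^{64}$ (Theorem 2). A second argument covers $m\ge C\alpha^3k^2$ and loses a factor $O(\log^2k)$ (Theorem 3). Both bounds also apply to bounded-arity relaxations of directed Steiner tree with integrality gap $\alpha$. For exact linear formulations with $k=o(\sqrt m)$, we also find the leading constant (Theorem 1).

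The approximate bounds plant a small configuration at a random place and test the formulation against a signed measure. This idea is due to Chan, Lee, Raghavendra and Steurer [12]. To obtain the right dependence on $\alpha$, we adapt the measure to the formulation, so that the few constraints able to detect it cancel exactly.

## II. PROBLEM FORMULATION

Consider a directed network with $m$ links, a source $s$, and a set $W$ of $k$ destinations. By [2], a vector $F$ of link rates supports a coded multicast of rate one if and only if, for each $w\in W$, there is a unit flow $f(w)$ from $s$ to $w$ with
$$0\le f(w)\le F. \tag{1}$$
Let $\mathcal P$ be the set of such $F$. Other multicast rates correspond to multiples of $\mathcal P$. A *cut* is a set $T$ of nodes that contains a destination but not $s$, and $F(T)$ is the total rate entering $T$. Then $\mathcal P=\{F\ge0: F(T)\ge1\text{ for all cuts }T\}$.

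A *formulation* consists of the variables $F$, any number of auxiliary variables and linear equations, and $t$ further constraints. We call $t$ its *size*. The formulation is *linear* if these constraints are linear inequalities. It has *arity* $a$ if each constraint requires a list of at most $a$ affine functions of the variables to lie in a given convex set. A formulation may depend arbitrarily on the network, but not on the link costs.

Let $\mathcal Q$ be the projection of the feasible set onto $F$. The formulation is *$\alpha$-accurate* if
$$\mathcal P\subseteq\mathcal Q\subseteq\alpha^{-1}\mathcal P,$$
and *exact* if $\alpha=1$. If $F$ minimizes a nonnegative linear cost over $\mathcal Q$, then $\alpha F$ is a coding subgraph whose cost is within a factor $\alpha$ of the minimum.

System (1) is exact and linear, with size $2km$. The smoothed problem of [4] also fits this model after rescaling. It has arity three and size $O(km)$, since its norm of $k$ flows splits into $k-1$ norms of two terms.

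**Proposition 1:** For $1\le\alpha\le k$, every network has an $\alpha$-accurate linear formulation of size at most $6km/\alpha$.

*Proof:* Let $g=\lfloor\alpha\rfloor$, and split $W$ into $\lceil k/g\rceil\le3k/\alpha$ groups of at most $g$ destinations. For each group, require one flow $f$ from $s$ that delivers $1/g$ to every member and satisfies $0\le f\le F$. If $F\in\mathcal P$, the sum of $f(w)/g$ over the group is such a flow. Conversely, a path decomposition of $f$ gives every member a flow of value $1/g\ge1/\alpha$ within $F$. $\square$

## III. CUT MATRICES AND EXACT FORMULATIONS

We first show that system (1) can be optimal even in its leading constant.

**Theorem 1:** For $k\ge1$ and $n\ge2$, there is an acyclic network with $k$ destinations and $m=\binom n2+(k+1)n$ links on which every exact linear formulation has size at least $2k\binom n2$. This is $(2-o(1))km$ when $k=o(\sqrt m)$.

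All our proofs start from the following form of the factorization argument in [7], [8].

**Lemma 1:** Take an $\alpha$-accurate formulation of size $t$. Form the matrix with entries $F(T)-1/\alpha$, whose rows are finitely many points $F\in\mathcal Q$ and whose columns are cuts $T$. This matrix is a sum $M_0+\dots+M_t$ of entrywise nonnegative matrices, with $M_0$ constant in each column. Each $M_i$ has rank at most one if the formulation is linear, and at most $a+1$ if it has arity $a$.

*Proof:* Fix feasible auxiliary variables for each row. In the linear case, Farkas' lemma writes $F(T)-1/\alpha$, on the feasible set, as a nonnegative constant plus a nonnegative combination of the $t$ slacks.

In the general case, replace each convex set by the convex hull of the values that its affine functions take at the rows. This can only shrink $\mathcal Q$, keeps the rows feasible, and makes the system linear. Apply Farkas' lemma and collect the terms from each original constraint. In every column, their sum is an affine function of the same $a$ quantities. $\square$

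*Proof of Theorem 1:* Take relay nodes $1,\dots,n$, with an *inner* link $(u,v)$ for all $u<v$. Join $s$ to every relay, and every relay to every destination. Put $\mu=\binom n2$.

For an inner link $e=(u,v)$ and $\sigma\in\{0,1\}^W$, define $nF$ as follows. The link $e$ and all links leaving $s$ have rate one, and the other inner links have rate zero. The links $(u,w)$ and $(v,w)$ have rates $1-\sigma_w$ and $1+\sigma_w$, and the other links into $w$ have rate one. Destination $w$ receives $n$ units by sending $\sigma_w$ along $e$, so $F\in\mathcal P$.

For $w\in W$ and $Z\in\{0,1\}^n$, let $T$ consist of $w$ and the relays labelled $1$. Then
$$n\,(F(T)-1)=(1-Z_u)Z_v+\sigma_w(Z_u-Z_v).$$
This is positive exactly when $(Z_u,Z_v)=(\sigma_w,1-\sigma_w)$, which holds for a quarter of the entries. Every column has a zero, so $M_0=0$.

The support of any other nonzero $M_i$ is a product of a set of rows and a set of columns, and contains only positive entries. Suppose its rows involve a set $E'$ of inner links with $\nu$ endpoints in total, and its columns involve a set $W'$ of destinations. For $e\in E'$ and $w\in W'$, all its rows with link $e$ have the same $\sigma_w$, and all its columns with destination $w$ have the same $(Z_u,Z_v)$. Moreover $E'$ is bipartite, so $|E'|\le\lfloor\nu^2/4\rfloor\le2^\nu/4$. The support therefore occupies a fraction at most
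$$\frac{|E'|\,2^{-|W'|}}{\mu}\cdot\frac{|W'|\,2^{-\nu}}{k}\le\frac1{8k\mu}$$
of the matrix. Covering a quarter of the entries requires $t\ge2k\mu$. $\square$

## IV. THE OPTIMAL TRADE-OFF

**Theorem 2:** For every $a$ there are $c,C>0$ with the following property. If $1\le\alpha\le k$ and $m\ge Ck^{64}$, there is an acyclic network with $k$ destinations and at most $m$ links on which every $\alpha$-accurate formulation of arity $a$ has size at least $c\,km/\alpha$.

The proof uses only two properties of $\mathcal Q$. It contains the incidence vector of every tree directed away from $s$ that reaches $W$, and it satisfies $F(T)\ge1/\alpha$ for every cut. Any relaxation of directed Steiner tree with integrality gap at most $\alpha$ for $0/1$ costs has these properties. The same remark applies to Theorem 3.

From now on $r=a+1$, and $C$ denotes constants that depend only on $a$. The constant $c$ is taken sufficiently small, and $C_0$ sufficiently large. All random choices are uniform.

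### A. The Network and Three Standard Tools

Take a set $U$ of $n\ge k$ nodes, and sets $V_1,\dots,V_d$ of $n'$ nodes each, with union $V$. Include all links from $s$ to $U$, from $U$ to $V$, and from $V$ to $W$. Put $N=nn'$. There are $dN$ *middle* links from $U$ to $V$, and at most $3dN$ links in all.

A row is a pair $(p,\sigma)$, where $p=(p_0,\dots,p_d)\in U\times V_1\times\dots\times V_d$ and $\sigma:W\to\{1,\dots,d\}$. It stands for the tree with links $(s,p_0)$, all $(p_0,p_j)$, and all $(p_{\sigma(w)},w)$. We write $e\in p$ if $e$ is a middle link of this tree.

A column is a pair $(w,Z)$ with $Z\in\{0,1\}^{U\cup V}$. It stands for the cut consisting of $w$ and the nodes labelled $1$. With $z_j=Z_{p_j}$, the number of tree links entering the cut is
$$M=z_0+(1-z_0)\sum_{j=1}^dz_j+(1-z_{\sigma(w)}).$$
For $d\ge2$ we have $1\le M\le d$. Let $\delta_j$ be the $j$th unit vector. Then
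$$M=1\ \text{ if }z\in\{\mathbf 0,\mathbf 1,\delta_{\sigma(w)}\},\qquad M=2\ \text{ if }z=\delta_j,\ j\notin\{0,\sigma(w)\}. \tag{2}$$
Lemma 1 gives
$$M-1/\alpha=\sum_{i=0}^tM_i,\qquad 0\le M_i\le d,\qquad\operatorname{rank}M_i\le r. \tag{3}$$
Here $t\ge1$, since the columns of $M$ are not all constant.

We use the following known facts. Write $\chi_X(Z)=\prod_{v\in X}(-1)^{Z_v}$ and $\hat g(X)=\mathbb E[g\chi_X]$.

- **Spanners** [13]. A finite family of vectors of rank at most $r$ contains a *spanner*: at most $r$ members of which every member is a combination with coefficients in $[-1,1]$.
- **Hypercontractivity** [14]. If $g(Z)$ has degree at most two and $q\ge2$, then $\|g\|_q\le(q-1)\|g\|_2$. For any $g$ and $1<q\le2$, we have $\sum_X(q-1)^{|X|}\hat g(X)^2\le\|g\|_q^2$.
- **Halfspaces** [15]. Let $\varphi$ range over a $v$-dimensional space of functions on a finite set $X$. There are at most $(|X|+1)^v$ sets $\{\varphi\ge0\}$. For an absolute constant $C_1$, a random sample of at least $C_1v$ points meets all such sets of size at least $|X|/8$ with probability at least $0.99$.

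For the rest of this section, put
$$B=8r^2,\qquad d=\lceil8(B+3)\alpha\rceil\le Ck,\qquad n\ge C_0k^{21},\qquad n'=n^2.$$
We assume that $t+1\le ckN$ and derive a contradiction.

The argument rests on (2). Add a tree with pattern $\delta_j$ and $\sigma(w)=j$, subtract one with pattern $\delta_j$ and $\sigma(w)\ne j$, and add one with pattern $\mathbf 0$. The result has total weight one and cut value zero. We will see that essentially only constraints tied to the link $(p_0,p_j)$ can reject this combination. A small formulation has few of them, and rerouting other destinations hides the change from those few.

### B. Terms Tied to a Link

Fix $i$. For a column $f=f(p,\sigma)$ of $M_i$ and a middle link $e$, define
$$\bar f(e)=\mathbb E[f\mid e\in p],\qquad A(f)=\sum_e\bar f(e)=dN\,\mathbb Ef.$$
The vectors $(\bar f(e))_f$, one for each link, have rank at most $r$. Remove a spanner, padded to exactly $r$ links, and call it the first *batch*. Repeat on the remaining links until there are $k^{20}$ batches.

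Links in the batches are *heavy* for $i$, and the other middle links are *light*. If $e$ is not in the first $l-1$ batches, nonnegativity gives
$$\bar f(e)\le\sum_{e'\in\text{batch }l}\bar f(e'). \tag{4}$$
In particular, light links satisfy $\bar f(e)\le\min\{d,A(f)/k^{20}\}$.

A link is *monochrome* under $Z$ if its endpoints have equal labels. Call $l\le k^{20}$ *bad* if, for some column $f$ and threshold $\theta$, the set
$$H=\{e\text{ in the first }l\text{ batches}:\bar f(e)\ge\theta\}$$
has at least $l$ members, of which fewer than a quarter are monochrome.

**Lemma 2:** The index $l$ is bad with probability at most $Cl^{-4}$. If no index above $l_0$ is bad, then every column $f$ satisfies
$$\sum_{e\text{ heavy, after batch }l_0}\bar f(e)\le4r^2\sum_{e\text{ heavy, monochrome}}\bar f(e).$$

*Proof:* There are at most $(rl+1)^{r+1}$ sets $H$. A set that makes $l$ bad has $\sum_{e\in H}\chi_e<-|H|/2$, while this sum has $L^2$ norm $\sqrt{|H|}$. Hypercontractivity with $q=2r+10$ bounds the probability by $Cl^{-r-5}$. A union bound proves the first claim.

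For the second, fix $\theta>0$ and consider the links in the left sum with $\bar f(e)\ge\theta$. If there are any, let $l$ be the last batch containing one, so that there are at most $rl$ of them. By (4), each of the first $l$ batches has a link with $\bar f\ge\theta/r$. Since $l$ is not bad, at least $l/4$ heavy monochrome links have $\bar f\ge\theta/r$. The first count is thus at most $4r$ times the second. Integrate over $\theta$. $\square$

Let $l_i(Z)$ be the largest bad index that is at most $k$, or zero if there is none. For $e=(u,v)$, let $Z^e$ be $Z$ with $Z_u$ set to $0$ and $Z_v$ set to $1$. The terms *tied* to $e$ are
$$\Pi(e,Z)=\{i: e\text{ lies in the first }l_i(Z^e)\text{ batches of }M_i\}.$$
For every $M_i$ whose first $k$ batches contain $e$, collect the endpoints of the links in those batches. Let $K(e)$ be the resulting set, with $u$ and $v$ removed. Then $\Pi(e,Z)$ depends only on the labels of $K(e)$.

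Lemma 2 gives $\mathbb E\,l_i\le C$, and $Z^e$ is distributed as $Z$ conditioned on an event of probability $1/4$. Hence, for random $e$ and $Z$,
$$\mathbb E|\Pi(e,Z)|\le\frac{C(t+1)}{dN}\le\frac{Cck}{d},\qquad\mathbb E|K(e)|\le\frac{2r^2k^2(t+1)}{dN}\le Cck^3. \tag{5}$$

### C. A Signed Mixture of Trees

A *density* is a nonnegative function of $\sigma$ with mean one.

**Lemma 3:** There is an absolute constant $c_0>0$ such that the following holds. Let $\varphi(\sigma)\in\mathbb R^q$ with $q\le c_0k/d$, and fix $j$. For at least half of the destinations $w$, there are densities $\tau^+$ and $\tau$ such that
$$\tau^+\text{ vanishes unless }\sigma(w)=j,\qquad\tau\le2,\qquad\mathbb E[\tau^+\varphi]=\mathbb E[\tau\varphi]. \tag{6}$$

*Proof:* The case $q=0$ is trivial, so assume $q\ge1$. Suppose $w$ has no such densities. The possible values of the two expectations then form disjoint compact convex sets. So some affine function $\ell_w$ satisfies $\ell_w(\varphi(\sigma))<0$ whenever $\sigma(w)=j$, and $\mathbb E[\tau\,\ell_w(\varphi)]>0$ for every density $\tau\le2$. The latter forces $\Pr[\ell_w(\varphi)\ge0]>1/2$. For the other destinations put $\ell_w=-1$.

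The set $W_\sigma=\{w:\ell_w(\varphi(\sigma))\ge0\}$ is always disjoint from $\sigma^{-1}(j)$. If the lemma fails, then $\mathbb E|W_\sigma|\ge k/4$, and so $|W_\sigma|\ge k/8$ with probability at least $1/8$.

The functions $w\mapsto\ell_w(x)$, for $x\in\mathbb R^q$, lie in a space of dimension at most $q+1$. For small $c_0$, Chebyshev's inequality gives $|\sigma^{-1}(j)|\ge k/(2d)\ge C_1(q+1)$ with probability at least $0.99$. Given its size, this set is uniform. It therefore meets every possible $W_\sigma$ of size at least $k/8$ with probability at least $0.98$, a contradiction. $\square$

Call $(p,j,Z)$ *usable* if the link $e=(p_0,p_j)$ meets three conditions: $|K(e)|\le k^3$, the set $K(e)$ contains no node of $p$, and $r|\Pi(e,Z)|\le c_0k/d$. Given the first condition, the second fails with probability at most $k^3/n'$. By (5), at least half of the triples are usable.

For a usable triple, choose a basis of the column space of each $M_i$ with $i\in\Pi(e,Z)$. Let $\varphi(\sigma)$ list the values of these bases at $(p,\sigma)$. By Lemma 3 and averaging, there is one destination $w$ such that at least a quarter of all triples are usable and admit (6). Fix this $w$, and call these triples *active*.

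For an active triple, choose densities $\tau_j^+,\tau_j$ as in (6), depending only on $p$, $j$ and $\Pi(e,Z)$. For other triples put $\tau_j^+=\tau_j=0$. These functions depend on $Z$ through at most $k^3$ labels. All those labels lie in $K(e)$, and none lies on $p$.

Let $I_\zeta$ be $2^{d+1}$ times the indicator of $z=\zeta$. Define the signed weight
$$\Psi(p,\sigma,Z)=\sum_{j=1}^d\big[(\tau_j^+-\tau_j)I_{\delta_j}+\tau_jI_{\mathbf 0}\big]+B(I_{\mathbf 0}+I_{\mathbf 1})+2I_{\mathbf 1}+\frac1d .$$
Since the densities do not depend on $z$, each factor $I_\zeta$ acts as conditioning on $z=\zeta$. Thus $\mathbb E\Psi\ge d/4$.

By (2), an active $j$ contributes $\mathbb E_\sigma[\tau_j\mathbb 1_{\{\sigma(w)=j\}}]\le2/d$ to $\mathbb E[\Psi M]$. Hence $\mathbb E[\Psi M]\le2B+5$, and
$$\mathbb E\big[\Psi\,(M-1/\alpha)\big]\le2B+5-\frac d{4\alpha}\le-1. \tag{7}$$

### D. Contribution of a Single Term

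**Lemma 4:** For every $i$, we have $\mathbb E[\Psi M_i]\ge-C/(kN)$.

*Proof:* For any column $f$ of $M_i$, put $Y(f)=N\,\mathbb E_{p,\sigma}[\Psi f]$, which is a function of $Z$. It suffices to show that $\mathbb E_Z\min_fY(f)\ge-C/k$.

*Step 1: Decomposition.* Put $\tau_j'=0$ if $i$ is tied to $(p_0,p_j)$, and $\tau_j'=\tau_j$ otherwise. In the first case, $\mathbb E_\sigma[(\tau_j^+-\tau_j)f]=0$ by (6). Dropping nonnegative terms gives
$$Y(f)\ge N\,\mathbb E_{p,\sigma}[Gf]+\frac{A(f)}{d^2},\qquad G=\sum_j\tau_j'(I_{\mathbf 0}-I_{\delta_j})+B(I_{\mathbf 0}+I_{\mathbf 1})+2I_{\mathbf 1}. \tag{8}$$

Let $y_j=(-1)^{z_j}$ and $y_J=\prod_{j\in J}y_j$. Let $\mathcal J$ be the family of $J\subseteq\{0,\dots,d\}$ with $|J\setminus\{0\}|\ge2$. Up to monomials $y_J$ with $J\in\mathcal J$,
$$I_{\mathbf 0}\equiv(1+y_0)\Big(1+\sum_{j\ge1}y_j\Big),\quad I_{\mathbf 1}\equiv(1-y_0)\Big(1-\sum_{j\ge1}y_j\Big),\quad I_{\mathbf 0}-I_{\delta_j}\equiv2y_j(1+y_0).$$
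Call $j$ heavy or light according to the link $(p_0,p_j)$, and let $h$ be the number of heavy $j$. Put $\theta_j=1$ for heavy $j$ and $\theta_j=1-\tau_j'$ for light $j$. Comparing coefficients yields
$$\begin{aligned}G={}&2(1-y_0)\prod_{j\ge1}(1-\theta_jy_j)+2B(1-h)+\sum_{j\text{ heavy}}\big[2\tau_j'y_j(1+y_0)+2B(1+y_0y_j)\big]\\&+\sum_{j\text{ light}}(4\tau_j'+2B)y_0y_j+\sum_{J\in\mathcal J}\rho_Jy_J .\end{aligned} \tag{9}$$
Here $|\rho_J|\le Cd$. For each $p$, the coefficients $\rho_J$ depend on $Z$ only through a set $K_p$ of at most $dk^3$ nodes outside $p$.

*Step 2: The first three terms of (9).* The first term is nonnegative, because $|\theta_j|\le1$.

Two given middle links both lie in $p$ with probability at most $1/(Nn')$. The second term therefore contributes at least $-Cdk^{40}/n'\ge-C/k$ to (8).

In the third term, $2B(1+y_0y_j)$ equals $32r^2$ on monochrome links and zero otherwise. The quantity $2\tau_j'y_j(1+y_0)$ is at least $-8$. It is negative only if $Z^e=Z$ for $e=(p_0,p_j)$ and $e$ lies after batch $l_i(Z)$. The contribution is thus at least
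$$32r^2\sum_{e\text{ heavy, monochrome}}\bar f(e)-8\sum_{e\text{ heavy, after batch }l_i(Z)}\bar f(e).$$
Let $l$ be the largest bad index, or zero if there is none. By Lemma 2, this expression is nonnegative if $l\le k$, and is at least $-8rdl$ otherwise. These bounds hold for all $f$ at once. The expected loss is at most $Cd\sum_{l>k}l^{-3}\le C/k$.

*Step 3: Moments of the last two terms.* Let $S(f)$ and $R(f)$ be the contributions of the fourth and fifth terms to (8). Both are linear in $f$. We claim that, for fixed $f$,
$$\mathbb E\,S(f)^4\le Ck^{12}A(f)^2\min\{d,A(f)/k^{20}\}^2,\qquad\mathbb E\,R(f)^2\le Ck^{14}A(f)/n. \tag{10}$$

Write $S(f)=\sum_{e\text{ light}}\chi_e\psi_e$. Here $|\psi_e|\le C\bar f(e)$, and $\psi_e$ depends on at most $k^3$ labels, none of them on $e$. Let $K^+(e)$ consist of these nodes and the endpoints of $e$.

A product of the terms for $e_1,\dots,e_4$ has mean zero unless each endpoint of each of the four links lies in the set $K^+$ of one of the other three. In that case both endpoints of $e_1$ are covered by two of the others, say $e_2$ and $e_3$. Given $e_2$ and $e_3$, there are at most $Ck^6$ choices for $e_1$, and then at most $Ck^6$ for $e_4$. Bound $\bar f(e_1)$ and $\bar f(e_4)$ by the estimate for light links, and sum over $e_2$ and $e_3$. This proves the first bound.

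Next write $R(f)=\sum_JR_J$, and let $l=|J\setminus\{0\}|$. Expand $R_J^2$ over two independent rows with tuples $p$ and $p'$. The mean over $Z$ vanishes unless $p_j\in p'\cup K_{p'}$ for every $j\in J$. Given $p'$, this has probability at most $(Ck^4/n')^l$. Since $f\le d$,
$$\mathbb ER_J^2\le CN^2d^3\,(\mathbb Ef)\,(Ck^4/n')^l=Cd^2NA(f)\,(Ck^4/n')^l.$$
There are at most $2d^l$ sets $J$ for each $l\ge2$. The triangle inequality in $L^2$ and a geometric series give $\mathbb ER(f)^2\le Cd^6k^8NA(f)/n'^2$, which is the second bound.

*Step 4: All columns at once.* We absorb $S$ and $R$ into the two halves of the term $A(f)/d^2$ in (8). Group the nonzero columns into classes $\mu/2<A(f)\le\mu$, where $\mu$ is an integer power of two, and take a spanner of each class.

Let $S_\mu$ and $R_\mu$ be the sums of $|S|$ and $|R|$ over the spanner. They bound $|S(f)|$ and $|R(f)|$ throughout the class. They also obey (10) with $\mu$ in place of $A(f)$.

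Put $\eta=\mu/(4d^2)$. Since $(x-\eta)_+\le x^4/\eta^3$, the expected loss from $S$ is at most
$$\sum_\mu\mathbb E(S_\mu-\eta)_+\le\sum_\mu\frac{Ck^{12}d^6\min\{d,\mu/k^{20}\}^2}{\mu}\le\frac{Ck^{12}d^7}{k^{20}}\le\frac Ck .$$
For $R$, the classes with $\mu\le1$ lose at most $\sum_{\mu\le1}\mathbb ER_\mu\le Ck^7/\sqrt n$ in total. Each other class loses at most $\mathbb ER_\mu^2/\eta\le Ck^{16}/n$. There are at most $C\log n$ such classes, because $A(f)\le d^2N$. As $n\ge C_0k^{21}$, both totals are at most $C/k$. $\square$

*Proof of Theorem 2:* By (3) and Lemma 4, the left side of (7) is at least $-C(t+1)/(kN)\ge-Cc$. For small $c$, this contradicts (7). Hence $2t\ge t+1>ckN$.

Given $m\ge Ck^{64}$, take the largest $n$ with $3dn^3\le m$. Then $n\ge C_0k^{21}$ and $N\ge m/(24d)$. Since $d\le C\alpha$, the theorem follows. $\square$

## V. THE TRADE-OFF IN SMALLER NETWORKS

At the price of a logarithmic factor, the same trade-off holds in much smaller networks. The proof uses the network of Section IV-A. It chooses a single tree after seeing the decomposition, as is also done in [10], and tests that tree against a signed mixture of cuts.

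We need a bounded version of Bárány's colorful Carathéodory theorem [16]. The proof follows his closest-point argument.

**Lemma 5:** Let $b(w,j)\in\mathbb R^D$, with $D<k/4$ and $\sum_{j=1}^db(w,j)=0$ for each $w$. Then there are $\sigma$ and $\lambda\in[0,1]^W$ such that $\sum_w\lambda_w=k/2$ and $\sum_w\lambda_wb(w,\sigma(w))=0$.

*Proof:* We may assume $D\ge1$, so $k>4$. Minimize the norm of $x=\sum_w\lambda_wb(w,\sigma(w))$ over all $\sigma$ and all $\lambda\in[0,1]^W$ with sum $k/2$. Keeping $\sigma$ and $x$ fixed, take $\lambda$ to be a vertex of the polytope of possible choices. It has at most $D+1$ fractional coordinates and at most $k/2$ ones, so some $\lambda_{w_0}$ is zero.

Change $\sigma(w_0)$ so that $\langle x,b(w_0,\sigma(w_0))\rangle\le0$. If $x\ne0$, some $w_1$ has $\lambda_{w_1}>0$ and $\langle x,b(w_1,\sigma(w_1))\rangle>0$. Moving a little weight from $w_1$ to $w_0$ reduces the norm, a contradiction. $\square$

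Now put $d=\lceil8\alpha\rceil$, $n\ge C_0k$, $n'=d^2n$, and $L=1+2\ln k$. For a function $g(w,Z)=g_w(Z)$, with norms taken over $(w,Z)$, define
$$\nu(g)=\max\{\|g\|_1,\;k^{-2}\|g\|_2\},\qquad H_p(g)=\sum_{|J|\ge2}|J|\;\mathbb E_w|\hat g_w(p_J)|.$$
Here $J\subseteq\{0,\dots,d\}$ and $p_J=\{p_j:j\in J\}$. Note that $H_p$ is a seminorm.

**Lemma 6:** If $\nu(g)=1$, then $\Pr_p[H_p(g)>2/(3r)]\le CL^2/N$ and $\mathbb E_pH_p(g)^2\le CdL^2/N$.

*Proof:* Let $q=1+1/L$. Interpolation between $L^1$ and $L^2$ gives $\|g\|_q\le k^{4/(L+1)}\le C$. Put $h(X)=\mathbb E_w|\hat g_w(X)|$. Hypercontractivity for each $w$ and Minkowski's inequality give
$$\sum_XL^{-|X|}h(X)^2\le C. \tag{11}$$
Split $H_p(g)=H'+H''$, where $H'=2\sum_{j\ge1}h(\{p_0,p_j\})$ and $H''$ is the sum over $J\in\mathcal J$.

Given $p_0$, the terms of $H'$ are independent. By (11) and Cauchy–Schwarz,
$$\mathbb E[H'\mid p_0]\le CL\sqrt{d/n'}\le\frac1{3r},\qquad\mathbb E\operatorname{Var}(H'\mid p_0)\le\frac{CL^2}N,\qquad\mathbb EH'^2\le\frac{CdL^2}N.$$
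Let $N_J$ be the number of possible values of $p_J$. By (11), $\mathbb E\sum_JN_JL^{-|J|}h(p_J)^2\le C$. Another use of Cauchy–Schwarz gives
$$\mathbb EH''^2\le C\sum_{J\in\mathcal J}\frac{|J|^2L^{|J|}}{N_J}\le C\sum_{l\ge2}(l+1)^2\Big(\frac{dL}{n'}\Big)^l\le\frac{CL^2}N.$$
The second claim follows at once, and the first follows by Chebyshev's inequality. $\square$

**Theorem 3:** For every $a$ there are $c,C>0$ with the following property. If $1\le\alpha\le k$ and $m\ge C\alpha^3k^2$, there is an acyclic network with $k$ destinations and at most $m$ links on which every $\alpha$-accurate formulation of arity $a$ has size at least $c\,km/(\alpha\log^2(2k))$.

*Proof:* Suppose that $t+1\le ckN/L^2$ in (3). For each $i$, take a spanner of the functions $g/\nu(g)$, where $g$ ranges over the nonzero rows of $M_i$. Let $H_i(p)$ be the sum of $H_p$ over this spanner. Every row $g$ of $M_i$ then satisfies $H_p(g)\le\nu(g)H_i(p)$.

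Call $i$ *critical* if $H_i(p)>2/3$. By Lemma 6 and Markov's inequality, we can fix $p$ with fewer than $k/(4r)$ critical indices and with $\sum_iH_i(p)^2\le Cckd$.

For a function $g$, write $\gamma_w(\zeta)=\mathbb E[g_w\mid z=\zeta]$. The Fourier coefficients of $\gamma_w$ are $\hat g_w(p_J)$. Define
$$b_g(w,j)=d\,\gamma_w(\delta_j)-\sum_{l=1}^d\gamma_w(\delta_l).$$
Apply Lemma 5 with one coordinate $b_g$ for each member of a basis of each critical row space. With the resulting $\sigma$ and $\lambda$, define the linear functional
$$\Theta(g)=\mathbb E_w\Big[\lambda_w\big(b_g(w,\sigma(w))+d\,\gamma_w(\mathbf 0)+\gamma_w(\mathbf 1)\big)+\gamma_w(\mathbf 0)+\gamma_w(\mathbf 1)\Big].$$
Let $g_i$ be row $(p,\sigma)$ of $M_i$. By (2), $\Theta$ takes the value $3$ on this row of $M$. Also $\Theta(1)\ge d/2$. Hence
$$\sum_i\Theta(g_i)\le3-\frac d{2\alpha}\le-1. \tag{12}$$

For critical $i$, the terms $b_{g_i}$ cancel, so $\Theta(g_i)\ge0$.

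For any $g\ge0$, the factor multiplying $\lambda_w$ is at least
$$\gamma_w(\mathbf 1)+d\,\gamma_w(\mathbf 0)-\sum_{l=0}^d\gamma_w(\delta_l)=\sum_{|J|\ge2}\big(2|J|-1+(-1)^{|J|}\big)\hat g_w(p_J).$$
Moreover $\gamma_w(\mathbf 0)+\gamma_w(\mathbf 1)=2\sum_{|J|\text{ even}}\hat g_w(p_J)$. Together these give $\Theta(g)\ge2\|g\|_1-3H_p(g)$. For noncritical $i$, it follows that
$$\Theta(g_i)\ge-3k^{-2}\|g_i\|_2\,H_i(p).$$

The $g_i$ are nonnegative with sum at most $d$, so $\sum_i\|g_i\|_2^2\le d^2$. Cauchy–Schwarz and $d\le9k$ now give
$$\sum_i\Theta(g_i)\ge-3k^{-2}d\sqrt{Cckd}\ge-C\sqrt c .$$
For small $c$, this contradicts (12). Thus $2t>ckN/L^2$. Taking the largest $n$ with $3d^3n^2\le m$ gives $n\ge C_0k$ and $N\ge m/(12d)$, which completes the proof. $\square$

## VI. CONCLUSION

We have shown that, on worst-case networks with $m\ge Ck^{64}$, merging virtual sessions is within a constant factor of the best cost-independent way to shrink the coding subgraph problem using convex constraints of bounded arity. For $m\ge C\alpha^3k^2$, it is within a factor $O(\log^2k)$.

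These bounds concern the size of formulations, and do not bound the running time of general algorithms. We have not optimized the exponent $64$. Our results do not determine the trade-off for $m<\alpha^3k^2$, or for constraints of unbounded arity such as large semidefinite blocks.
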